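\documentclass[aps,prb,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\epsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\newcommand{\cL}{\mathcal L}
\newcommand{\fA}{\mathfrak A}
\newcommand{\sE}{\mathsf E}
\newcommand{\wick}[1]{{:}\,#1\,{:}}

\begin{document}

\title{Wigner--Dyson Addition Spectrum of the Random-Matrix Hubbard Model\\ at Polylogarithmically Weak Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Hubbard model on $N$ sites with hopping from the Gaussian unitary or orthogonal ensemble, a Fermi level in the bulk, and a coupling $|U|$ smaller than a fixed negative power of $\ln N$. We prove that, with high probability and up to a shift of energy and chemical potential, it is unitarily equivalent to free electrons with an error $\delta(E+1/N)$ at excitation energy $E$, where $\delta=O(|U|\ln^{300}N)$. For $|U|\ll\ln^{-302}N$ the addition energies therefore form close pairs with Wigner--Dyson correlations. For a larger power of the logarithm we also determine the splitting of the pairs and the exchange energy.
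\end{abstract}

\maketitle

\section{Introduction}

The energy levels of a small disordered metallic grain are described by random matrix theory \cite{Mehta}. The supersymmetric derivation of this description \cite{Efetov} needs a quadratic action, and so concerns a single electron. Kamenev and M\'ezard \cite{KM} recovered the oscillating level correlations of the Gaussian unitary ensemble (GUE) from fermionic replicas, by including saddle points that break replica symmetry. Their physical motive was that replicas remain available when the electrons interact \cite{Fink}, and they asked what this non-perturbative structure implies in that case. The status of their method for free electrons has since been examined in detail \cite{replicas}. Here we address the underlying question: do interacting electrons have Wigner--Dyson levels?

Landau's theory suggests that the low-lying states are made of quasiparticles whose energies behave like the eigenvalues of a random matrix. This is the basis of the theory of Coulomb blockade and of the universal Hamiltonian of quantum dots \cite{BMM,KAA,ABG}, and it is supported by renormalization group arguments \cite{Shankar}. These derivations are not rigorous. Rigorous constructions of Fermi liquids exist for translation invariant systems in two dimensions \cite{FL}, and gapped free fermions are known to be stable under weak local interactions \cite{gap}. Both kinds of result use the spatial decay of propagators, and neither resolves the individual levels of a metal. For random interacting fermions, a local law for the many-body spectrum of the Sachdev--Ye--Kitaev model was obtained recently \cite{BC}. We know of no proof of Wigner--Dyson statistics for electrons at positive density with an interaction on every site.

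We give such a proof, at weak coupling, for the Hamiltonian
\begin{equation}
\cH=\sum_{x,y=1}^N\sum_{\sigma=\uparrow,\downarrow}h_{xy}\,c^*_{x\sigma}c_{y\sigma}+UV,
\qquad V=\sum_{x=1}^N n_{x\uparrow}n_{x\downarrow},
\label{model}
\end{equation}
where $h$ has density proportional to $\exp(-\frac{\beta N}{4}\Tr h^2)$ on Hermitian ($\beta=2$) or real symmetric ($\beta=1$) matrices. For $\beta=2$ this is the ensemble of Ref.~\cite{KM} with a Hubbard term added. It is also a standard model of dynamical mean-field theory \cite{DMFT}, in which the natural scale of $U$ is of order one.

The interaction has norm $|U|N$, while the level spacing is of order $1/N$. The usual convergence criterion for perturbation theory thus requires $|U|\lesssim N^{-2}$. Cluster expansions meet a different obstacle, since $\sum_y|h_{xy}|$ is of order $\sqrt N$. We reach couplings of either sign that are only a negative power of $\ln N$. Equivalently, at a fixed small $U$ we treat sizes up to $\exp(c|U|^{-1/300})$. The exponent has not been optimized, and the limit $N\to\infty$ at fixed $U$ is not covered.

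We do not use replicas. We keep the eigenvalues of $h$ fixed and remove the interaction shell by shell with unitary transformations, as in similarity renormalization \cite{flow}. Two estimates make this possible. The first bounds any connected diagram, as an operator on Fock space, by the operator norms of its lines, with no spatial decay assumed. The second uses the randomness of the eigenvectors to show that such diagrams decrease at least as fast as the energy scale.

Section~\ref{results} states the main theorem and deduces the level statistics from it. The two estimates occupy Secs.~\ref{diagrams} and \ref{power}, and Sec.~\ref{flow} completes the proof. Sections~\ref{discussion} and \ref{conclusion} contain comments and open problems. Technical lemmas are proved in three appendices.

\section{Spectrum of the Interacting System}
\label{results}

Throughout the paper
\begin{equation}
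L=\lceil100\ln N\rceil,\qquad \delta=L^{300}|U|,
\end{equation}
and $\hat N$ is the number of electrons. The main result uses only the randomness of the eigenvectors. Let $h=u\,\mathrm{diag}(e_1,\dots,e_N)\,u^*$, with $u$ Haar distributed on $U(N)$ or $O(N)$. The $e_i\in[-1,1]$ are fixed energies, measured from the Fermi level. We assume that, for some constant $K$,
\begin{equation}
K^{-1}N\eps\le\#\{i:|e_i|\le\eps\}\le KN\eps\qquad\text{for } L^3/N\le\eps\le1 .
\label{dos}
\end{equation}
Let $b_{i\sigma}$ annihilate an electron in the orbital $u_i$ if $e_i>0$, and create one if $e_i\le0$. The free excitation energy is
\begin{equation}
H_0=\sum_{i,\sigma}|e_i|\,b^*_{i\sigma}b_{i\sigma}\ge0 .
\end{equation}
It differs from the hopping term in Eq.~(\ref{model}) by a constant.

\begin{theorem}\label{main}
Assume Eq.~(\ref{dos}), $N\ge N_0(K)$ and $\delta\le1/2$. With probability at least $1-N^{-10}$ there are real numbers $E_0,\mu$ and a unitary $\cU$, commuting with $\hat N$ and with spin rotations, such that
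\begin{equation}
\cU\cH\cU^*=E_0+\mu\hat N+H_0+R,\qquad \pm R\le\delta\,(H_0+N^{-1}).
\label{mainbound}
\end{equation}
For every normalized orbital $v$ one has $\|\cU c_\sigma(v)\cU^*-c_\sigma(v)\|\le\delta$. Moreover, for some operator $B$ and real numbers $a_0,a_1$,
\begin{equation}
R=UV+[H_0,B]+a_0+a_1\hat N+R'',\qquad \pm R''\le\delta^2(H_0+N^{-1}).
\label{firstorder}
\end{equation}
\end{theorem}

The inequalities hold on the whole Fock space. By the min--max principle, in each sector of given charge and spin, the $k$th level of $\cH-E_0-\mu\hat N$ lies within $\delta(E+1/N)$ of the $k$th level $E$ of $H_0$.

Now let $h$ be drawn from one of the two Gaussian ensembles. Denote its eigenvalues by $\lambda_1<\dots<\lambda_N$, its spacings by $s_m=\lambda_{m+1}-\lambda_m$, the semicircle density by $\rho$, and the $m/N$ quantile of $\rho$ by $\gamma_m$. Fix $\kappa\in(0,1/2)$ and let $\mathcal B$ be the set of integers in $[\kappa N,(1-\kappa)N]$. By Corollary 1.5 of Ref.~\cite{BMP}, with probability at least $1-N^{-10}$,
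\begin{equation}
|\lambda_k-\gamma_k|\le CLN^{-2/3}\min(k,N+1-k)^{-1/3}\qquad (L^2\le k\le N-L^2).
\label{rigid}
\end{equation}
Also $\|h\|\le3$ except with exponentially small probability. Hence $e_i=(\lambda_i-\lambda_m)/6$ satisfies Eq.~(\ref{dos}) for all $m\in\mathcal B$, with $K=K(\kappa)$. The eigenvectors are Haar distributed and independent of the eigenvalues, so the theorem applies to $(\cH-\lambda_m\hat N)/6$. After multiplying by $6$, Eqs.~(\ref{mainbound}) and (\ref{firstorder}) hold for $\cH$ with $H_0=\sum|\lambda_i-\lambda_m|b^*_{i\sigma}b_{i\sigma}$.

Let $E(n)$ be the ground state energy of $n$ electrons. The addition energies $\mu_n=E(n)-E(n-1)$ are the positions of the Coulomb blockade peaks. They play the role of the eigenvalues, since $\mu_{2m-1}=\mu_{2m}=\lambda_m$ at $U=0$.

\begin{corollary}\label{WD}
Let $h$ be Gaussian, $\beta=1$ or $2$, $\delta\le1/2$ and $N\ge N_0(\kappa)$. With probability at least $1-N^{-8}$, for all $m\in\mathcal B$,
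\begin{equation}
|\mu_{2m}-\mu_{2m-1}|\le\frac{4\delta}{N},\qquad
|\mu_{2m+1}-\mu_{2m}-s_m|\le\delta\Big(s_m+\frac4N\Big).
\label{spacings}
\end{equation}
If $L^2\delta\to0$, the sequences $(\mu_{2m})_{m\in\mathcal B}$ and $(\lambda_m)_{m\in\mathcal B}$ have the same limiting spacing distributions and pair correlation. In particular, for $\beta=2$ and every compactly supported Lipschitz function $\phi$,
\begin{equation}
\mathbb E\,\frac1{|\mathcal B|}\sum_{m\ne m'\in\mathcal B}
\phi\big(\pi N\rho(\gamma_m)(\mu_{2m'}-\mu_{2m})\big)\longrightarrow
\int\phi(\omega)\Big(1-\frac{\sin^2\omega}{\omega^2}\Big)\frac{d\omega}{\pi}.
\label{sine}
\end{equation}
\end{corollary}

\begin{proof}
With the Fermi level at $\lambda_m$, the minimum of $H_0$ is zero for $2m-2$, $2m-1$ and $2m$ electrons, and is $s_m$ for $2m+1$ electrons. The term $E_0+\mu n$ cancels in second differences of $E(n)$. Thus Eq.~(\ref{mainbound}) and a union bound over $m$ give Eq.~(\ref{spacings}), and with it the statement on spacings.

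By Eqs.~(\ref{rigid}) and (\ref{spacings}), only pairs with $|m-m'|\le CL$ contribute to Eq.~(\ref{sine}). Replacing $\mu_{2m}$ by $\lambda_m$ changes each such term by $O(L\delta)$, and the average by $O(L^2\delta)$. The limit for the eigenvalues is Dyson's \cite{Mehta}.
\end{proof}

The theorem also determines the first effects of the interaction. With $2m$ electrons, the lowest excited level of the free system splits into a singlet and a triplet, of energies $E_S$ and $E_T$.

\begin{corollary}\label{exchange}
Let $h$ be Gaussian, $\beta=1$ or $2$, $g\in(0,1)$, $|U|\le L^{-601}$ and $N\ge N_0(\kappa,g)$. With probability at least $1-N^{-8}$, for every $m\in\mathcal B$ such that $Ns_{m-1},Ns_m,Ns_{m+1}\in[g,1/g]$,
\begin{equation}
\mu_{2m}-\mu_{2m-1}=\frac UN\Big(1+\frac2\beta+O(L^{-1})\Big),\qquad
E_S-E_T=\frac UN\big(2+O(L^{-1})\big).
\end{equation}
\end{corollary}

\begin{proof}
Fix the charge and spin, and let $\Pi$ project on one of the free levels involved. Its energy $E$ is $O(1/N)$, and it is separated from the other levels of its sector by $g/N$. Put $G=H_0+1/N$, so that $\|G^{-1/2}RG^{-1/2}\|\le\delta$. For $z=E+O(\delta/N)$, the compression of $G^{-1/2}(H_0+R-z)G^{-1/2}$ to the range of $1-\Pi$ has an inverse bounded by $C(g)$. The Schur complement formula then gives the perturbed level as $E+\Pi R\Pi+O(\delta^2/N)$.

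We insert Eq.~(\ref{firstorder}) and use $\Pi[H_0,B]\Pi=0$. Evaluating $V$ in the free states, the two splittings are $U\sum_x|u_m(x)|^4$ and $2U\sum_x|u_m(x)|^2|u_{m+1}(x)|^2$, up to $O(\delta^2/N)$. Here $\delta^2\le|U|/L$. Writing $u_m,u_{m+1}$ as orthonormalized Gaussian vectors, and using high moments, $N$ times these two sums equal $1+2/\beta$ and $1$ up to $O(1/L)$, with probability at least $1-N^{-10}$.
\end{proof}

These values agree with the couplings of the universal Hamiltonian for a contact interaction \cite{KAA}.

\section{Diagrams and Their Operator Norms}
\label{diagrams}

We turn to the proof of Theorem~\ref{main}. From now on $U\neq0$, constants $C,c$ depend only on $K$, and $N$ is large. We set
\begin{equation}
n_0=L^5,\qquad \Lambda=L^{15},\qquad \theta=L^{-3},\qquad \eps_j=2^{-j}\quad(0\le j\le J),
\end{equation}
where $J\le L$ is the largest integer with $N\eps_J\ge L^3$.

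\emph{Window} $j$ is the range of the projection $P_j=\mathbf 1(|h|\le\eps_j)$. It has dimension $M_j$ and number operator $\hat N_j$, and its fields generate an algebra $\fA_j$. The map $\sE_j$ averages the modes outside window $j$ in the Fermi sea. Equivalently, it deletes every normal ordered monomial in $b^*,b$ that contains such a mode. It commutes with $\cL=[H_0,\,\cdot\,]$, and with multiplication by even elements of $\fA_j$.

An operator has \emph{frequencies at most} $\omega$ if it is a sum of eigenvectors of $\cL$ with eigenvalues in $[-\omega,\omega]$. Such bounds add under multiplication. The symbol $\wick{\ \ }$ denotes the antisymmetrized product of fields, which is Wick ordering with respect to the normalized trace. Degrees and homogeneous components refer to this ordering. In particular a commutator has no constant component.

A \emph{diagram} is a connected graph with $p$ vertices and $q$ oriented lines (loops and multiple lines are allowed), together with an ordered list of $n\ge2$ legs attached to the vertices. Each leg is outgoing or incoming. At each vertex $v$, half of the $d_v$ line ends and legs are outgoing. Every line $\alpha$ and leg $a$ carries an $N\times N$ matrix, and every leg carries a spin. The value of the diagram is
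\begin{equation}
D=\sum_{\{x_v\}}\ \prod_{\alpha:\,v\to v'}X_\alpha(x_v,x_{v'})\ \wick{\prod_{a=1}^n\psi_a(x_{v(a)})}\ .
\end{equation}
Here $\psi_a(x)=\sum_yX_a(x,y)c_{y\sigma_a}$ for an outgoing leg, and $\psi_a(x)=\sum_yc^*_{y\sigma_a}X_a(y,x)$ for an incoming one. A leg \emph{lies in window} $j$ if $X_a=X_aP_j$ or $X_a=P_jX_a$, respectively. Every diagram is homogeneous of degree $n$ and commutes with $\hat N$.

The basic estimate, proved in Appendix~\ref{appA}, holds for arbitrary matrices.

\begin{lemma}\label{tree}
Put $|D|=2^{q+n}n^{n/2}\prod\|X\|$, the product running over all lines and legs.

(a) If the legs lie in window $j$, then $\|D\|\le M_j|D|$.

(b) $\|[D,c_\sigma(v)]\|\le n|D|\,\|v\|$.

(c) Replace $\wick{\ \ }$ by normal ordering in $b^*,b$. Suppose that one leg contains only operators $b^*_{i\sigma}$ with $|e_i|>\eps$, and another only operators $b_{i\sigma}$ with $|e_i|>\eps$. Then $|\langle\varphi,D\varphi\rangle|\le\eps^{-1}|D|\,\langle\varphi,H_0\varphi\rangle$ for all $\varphi$.
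\end{lemma}

Wick's theorem expresses three operations in terms of diagrams. In each, a contraction joins an outgoing leg $a$ to an incoming leg $a'$ of the same spin, and produces a line.
\begin{enumerate}
\item In the commutator of two diagrams, each of the two products is a sum over sets of contractions between the diagrams, with lines $\pm\frac12X_aX_{a'}$. The terms without contractions cancel.
\item $\sE_jD$ is a sum over sets of contractions within $D$, with lines $\pm\frac12X_a(1-P_j)\sgn(h)X_{a'}$. The remaining legs are multiplied by $P_j$.
\item The expansion of $D$ in normal ordered diagrams is a sum over sets of contractions with lines $\pm\frac12X_a\sgn(h)X_{a'}$, where $\sgn0=-1$.
\end{enumerate}
With at most $n_0$ legs in all, there are at most $n_0^{2r}$ sets of $r$ contractions. Terms with no legs left are constants.

Define a weight and a seminorm by
\begin{equation}
w_*(D)=\Lambda^n2^q\prod\|X\|,\qquad
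\|W\|_*=\inf\Big\{\sum_k|\xi_k|\,w_*(D_k):\ W=\text{const}+\sum_k\xi_kD_k\Big\},
\end{equation}
where the diagrams have at most $n_0$ legs. Discarding homogeneous components does not increase $\|W\|_*$. If $W\in\fA_j$ we may take the legs in window $j$, by tracing out the other modes.

\begin{lemma}\label{star}
(a) $\|\sE_jW\|_*\le2\|W\|_*$, and $\|[A,B]\|_*\le\|A\|_*\|B\|_*$ if $\deg A+\deg B\le n_0$.

(b) $\|[W,c_\sigma(v)]\|\le\|W\|_*\|v\|$. If $W\in\fA_j$ has no component of degree less than $k$, where $k\ge1$, then $\|W\|\le2^{-k}M_j\|W\|_*$.

(c) If $W=W^*$ has frequencies at most $\eps_j/4$ and $\sE_{j+1}W=0$, then $\pm W\le8n_0\eps_j^{-1}\|W\|_*H_0$.
\end{lemma}

\begin{proof}
Each contraction multiplies $w_*$ by at most $\Lambda^{-2}$. Since $2\sum_{r\ge1}(n_0/\Lambda)^{2r}\le1$, this gives (a). Part (b) follows from Lemma~\ref{tree} and the inequality $|D|\le L^{-n}w_*(D)$.

For (c), expand $W$ in normal ordered monomials. These are linearly independent eigenvectors of $\cL$. Each monomial that occurs contains a mode with $|e_i|>\eps_j/2$, and the total energies of its creators and annihilators differ by at most $\eps_j/4$. It therefore contains both a creator and an annihilator of energy above $\eps=\eps_j/4n_0$.

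Now take a representation of $W$ by diagrams and normal order it, which at most doubles the weight. Split each leg into four parts, according to $\sgn e_i$ and to whether $|e_i|>\eps$. In each of the resulting $4^n$ diagrams, either all monomials have the property just found or none has. Those of the second kind must cancel, together with the constants. To those of the first kind we apply Lemma~\ref{tree}(c), using $4^n|D|\le w_*(D)$.
\end{proof}

\section{Power Counting}
\label{power}

Lemma~\ref{star}(c) is useful only if the interaction in window $j$ has seminorm much smaller than $\eps_j$. To show this we need a finer seminorm, which takes account of the randomness of $u$.

\subsection{Random lines}

The only probabilistic input is the following standard estimate (Appendix~\ref{appB}).

\begin{lemma}\label{haar}
Let $Y$ be a fixed $M\times M$ matrix, $M\ge L^2$, and let $P$ project on a uniformly random real or complex subspace of dimension $m$. With probability at least $1-Ce^{-L}$,
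\[
\|P(Y-M^{-1}\Tr Y)P\|\le CLM^{-1}\big(m\|Y\|+\sqrt m\,\|Y\|_{\rm HS}\big).
\]
\end{lemma}

For $0\le l\le J$ let $u^{(l)}$ be obtained from $u$ by an independent Haar rotation of the eigenvectors in window $l$. For a function $X$ of $u$ write $X^{(l)}=X(u^{(l)})$.

Let $Q_I$ project on an interval $I$ of sites, and let $\Pi_S$ project on a set $S$ of consecutive eigenvectors. Apply Lemma~\ref{haar} with $P=u^*Q_{I\cup I'}u$ and take a union bound. On an event $\Omega$ of probability at least $1-N^{-50}$ we then have, for $u$ and all the $u^{(l)}$,
\begin{equation}
\|Q_I(\Pi_S-|S|/N)Q_{I'}\|\le CL\big(\eps+\sqrt{\eps|S|/N}\big)\qquad\text{whenever }|I|,|I'|\le2N\eps .
\label{good}
\end{equation}
All norms below are suprema over $\Omega$. We shall shrink $\Omega$ several times, which can only decrease them.

For a matrix or scalar function $X$ of $u$ put
\begin{equation}
\nu_j(X)=\sup_\Omega\ \max_{j\le l\le J}\Big\{\max\big(\|X\|,\|X^{(l)}\|\big)+\frac{\eps_j}{2\Lambda\eps_l}\|X-X^{(l)}\|\Big\}.
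\end{equation}
This quantity is submultiplicative. It measures both the size of $X$ and its sensitivity to the eigenvectors near the Fermi level.

A \emph{matrix of level} $j$ is a matrix given with a decomposition $X=f(h)+Y$. Here $Y$ is a bounded measurable function of $u$. The function $f$ on $[-1,1]$ is deterministic, and is $C^1$ on $[-\eps_j,\eps_j]$ and on each interval $\eps_{i+1}<\pm e\le\eps_i$ with $i<j$. In a product of two such matrices, the deterministic part is the product of the two functions. With $r_j(e)=\max(1,|e|/\eps_j)$ we define
\begin{equation}
[X]_j=\sup r_j^{1/2}|f|+\frac{\eps_j}{\Lambda}\sup r_j^{3/2}|f'|
+\sqrt{N\eps_j}\ \nu_j\big(r_j(h)^{1/2}\,Y\,r_j(h)^{1/2}\big),
\qquad \langle X\rangle=\frac1N\sum_if(e_i).
\end{equation}
The number $\langle X\rangle$ is deterministic, and we call $X$ \emph{centered} if it vanishes. The next lemma is proved in Appendix~\ref{appB}.

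\begin{lemma}\label{lines}
Matrices of level $j$ have the following properties.

(a) $\nu_j(X)\le[X]_j$, $\ [X_1X_2]_j\le[X_1]_j[X_2]_j$, $\ |\langle X_1X_2\rangle|\le CL\eps_j[X_1]_j[X_2]_j$, and $[X-\langle X\rangle]_j\le C[X]_j$.

(b) $[X]_{j+1}\le\sqrt2\,[X]_j$, while $[XP_{j+1}]_{j+1}$ and $[P_{j+1}X]_{j+1}$ are at most $[X]_j$.

(c) On $\Omega$, for $|I|,|I'|\le2N\eps_j$, both $\|Q_IX\|$ and $\|XQ_I\|$ are at most $\Lambda\sqrt{\eps_j}\,[X]_j$. If $X$ is centered, then
\[
\|Q_IXQ_{I'}\|\le\Lambda^2\eps_j[X]_j,\qquad \nu_j\big(X(x,y)\big)\le\Lambda^2\sqrt{\eps_j/N}\,[X]_j .
\]
\end{lemma}

\subsection{Reduced diagrams}

Consider diagrams whose matrices are of level $j$ and whose legs lie in window $j$. Give them the weight
\begin{equation}
w_j(D)=\prod_v\eps_j^{d_v/2-1}\prod_{\text{lines and legs}}\Lambda^3[X]_j .
\end{equation}
Such a diagram is \emph{reduced} in two cases: it is a single vertex with two legs and no lines; or $n\ge4$, all $d_v\ge4$, and all lines are centered.

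For an operator valued function $W$ of $u$, let $\|W\|_j$ be the infimum of $\sum_k|\xi_k|w_j(D_k)$ over the finite representations $W=\text{const}+\sum_k\xi_kD_k$ by reduced diagrams with at most $n_0$ legs. The representation must hold for all $u$ with deterministic $\xi_k$. The constant may depend on $u$.

\begin{lemma}\label{fine}
(a) $\|W\|_*\le\|W\|_j$ on $\Omega$.

(b) $\|[A,B]\|_j\le\|A\|_j\|B\|_j$ if $\deg A+\deg B\le n_0$.

(c) If $W$ has no quadratic component, then $\|\sE_{j+1}W\|_{j+1}\le\frac12(1+L^{-1})\|W\|_j$.
\end{lemma}

\begin{proof}
(a) Divide the sites into $\eps_j^{-1}$ intervals of length at most $2N\eps_j$, and fix the interval containing each $x_v$. This writes $D$ as a sum of $\eps_j^{-p}$ diagrams with lines $Q_IXQ_{I'}$ and legs $Q_IX$ or $XQ_I$. By Lemma~\ref{lines}(c), the sum of their weights $w_*$ is at most
\[
\eps_j^{-p}\prod_{\rm lines}2\Lambda^2\eps_j[X]_j\prod_{\rm legs}\Lambda^2\eps_j^{1/2}[X]_j\le w_j(D).
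\]

For (b) and (c) we must reduce the diagrams produced by contractions. Allow some lines to be \emph{pending}. A pending line carries a product $X_1X_2$, need not be centered, and counts as $\Lambda^6[X_1]_j[X_2]_j$ in the weight. We repeatedly apply the first available move in the following list.

(i) On a pending line write $X=(X-\langle X\rangle)+\langle X\rangle$. In the second term the line is a multiple of the identity, so we delete it and identify its ends. This leaves $\prod_v\eps_j^{d_v/2-1}$ unchanged if the ends were distinct, and multiplies it by $\eps_j^{-1}$ if the line was a loop. By Lemma~\ref{lines}(a), the two terms together have at most $C\Lambda^{-3}$ times the previous weight.

(ii) At a vertex of degree two that meets a line, sum over $x_v$. This multiplies two matrices, because one end is incoming and one outgoing. Two lines become a pending line, or a line and a leg become a leg. The weight does not increase.

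(iii) If the diagram has two legs and at least one line, evaluate it. It is a quadratic operator with matrix $Y=X_{a'}\Sigma X_a=P_jYP_j$, where $\Sigma$ is the diagram without its legs. We replace it by a single vertex with legs $P_j$ and $Y$, taking the deterministic part of $Y$ to be zero.

Move (iii) does not increase the weight either. When it is applied, all lines are centered and all $d_v\ge4$, so $q=\sum_vd_v/2-1\ge2p-1$. If the legs sit at one vertex, $\Sigma$ is diagonal and each entry is a sum of $N^{p-1}$ products. Otherwise each entry is a sum of $N^{p-2}$ products, and the norm of a matrix is at most $N$ times its largest entry. In both cases Lemma~\ref{lines}(c) gives
\[
\nu_j(\Sigma)\le2N^{p-1}\Big(\frac{\eps_j}{N}\Big)^{q/2}\prod_{\rm lines}\Lambda^2[X]_j
=2(N\eps_j)^{p-1-q/2}\prod_v\eps_j^{d_v/2-1}\prod_{\rm lines}\Lambda^2[X]_j .
\]
Since $p-1-q/2\le-1/2$, we get $\Lambda^6[Y]_j\le\Lambda^6\sqrt{N\eps_j}\,\nu_j(\Sigma)[X_a]_j[X_{a'}]_j\le w_j(D)$.

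The moves preserve connectedness and the balance at each vertex. Move (ii) removes a vertex, and move (i) removes a pending line without adding vertices. The process therefore stops, and it stops at reduced diagrams. A diagram with $r$ pending lines thus has seminorm at most $(C\Lambda^{-3})^r$ times its weight.

(b) Each contraction is a pending line. The commutator of $D$ and $D'$ therefore has seminorm at most $2\sum_{r\ge1}(Cn_0^2\Lambda^{-3})^rw_j(D)w_j(D')\le w_j(D)w_j(D')$.

(c) We may use only diagrams with $n\ge4$. In $\sE_{j+1}D$ consider first the term without contractions. By Lemma~\ref{lines}(b) and the identity $2q+n=\sum_vd_v$, its weight at level $j+1$ is at most $w_j(D)$ times
\begin{equation}
2^{-\sum_v(d_v/2-1)}\,2^{q/2}=2^{-\sum_v(d_v/4-1)}\,2^{-n/4}\le\tfrac12 .
\label{scaling}
\end{equation}
A contraction is a pending line of level $j+1$, with factors $\frac12X_a(P_j-P_{j+1})\sgn(h)$ and $X_{a'}$. The product of their norms is at most $2[X_a]_j[X_{a'}]_j$. The total is thus at most $\frac12w_j(D)\sum_{r\ge0}(Cn_0^2\Lambda^{-3})^r$.
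\end{proof}

\subsection{The self-energy}

Quadratic terms decrease at the same rate once a shift of the chemical potential is removed. Let $\sE^\circ_lW$ be $\sE_lW$ minus the combination of $1$ and $\hat N_l$ that cancels its constant component and the trace of its quadratic component. Then $\sE^\circ_l$ commutes with $\cL$, and $\sE^\circ_l\sE^\circ_j=\sE^\circ_l$ for $j\le l$.

\begin{lemma}\label{contract}
Let $W$ be spin invariant, with $\|W\|_j\le\omega$ for some $\omega>0$, and let $j\le l\le J$. After removing from $\Omega$ a set of probability at most $N^{-50}$,
\[
\|\sE^\circ_lW\|_l\le\Lambda^3\,\frac{\eps_l}{\eps_j}\,\omega .
\]
\end{lemma}

\begin{proof}
Apply $\sE_{j+1},\dots,\sE_l$ in turn, setting aside the quadratic component at each level. By Lemma~\ref{fine}(c), the part of degree at least four ends with seminorm at most $3\omega\eps_l/\eps_j$. The quadratic part set aside at level $i$ has seminorm at most $3\omega\eps_i/\eps_j$. By spin invariance it equals $\sum_\sigma\wick{c_\sigma^*Xc_\sigma}$, for a matrix $X=f(h)+Y$ of level $i$ with $\Lambda^6[X]_i\le6\omega\eps_i/\eps_j$.

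The map $\sE_l^\circ$ replaces $X$ by $\tilde X=P_l(X-M_l^{-1}\Tr P_lX)P_l$. There are at most $L+1$ values of $i$, so it is enough to show that
\begin{equation}
[\tilde X]_l\le CL\Lambda\,(\eps_l/\eps_i)\,[X]_i .
\label{selfenergy}
\end{equation}
For the deterministic part this follows from $|f'|\le\Lambda\eps_i^{-1}[X]_i$ on $[-\eps_l,\eps_l]$.

For the random part put $y=\nu_i(Y)\le(N\eps_i)^{-1/2}[X]_i$. On $\Omega$ we have $\|Y-Y^{(k)}\|\le2\Lambda y\,\eps_k/\eps_i$ for $k\ge i$. Write
\[
Y=\sum_{k=i}^l\Delta_k+(Y-Y^{(l)}),\qquad \Delta_i=Y^{(i)},\quad \Delta_k=Y^{(k)}-Y^{(k-1)}\ \ (k>i),
\]
so that $\|\Delta_k\|\le6\Lambda y\,\eps_k/\eps_i$.

The joint law of $u,u^{(0)},\dots,u^{(k)}$ is unchanged if $u$ alone is rotated inside window $k$. Conditionally on $u^{(0)},\dots,u^{(k)}$, the matrices $\Delta_k$ and $P_k$ are therefore fixed, and window $l$ is a uniform subspace of window $k$. We apply Lemma~\ref{haar} in window $k$, and remove its exceptional set from $\Omega$. By Eq.~(\ref{dos}), $P_l\Delta_kP_l$ is then within $CL\sqrt{\eps_l/\eps_k}\,\|\Delta_k\|$ of a multiple of $P_l$. Summing the geometric series over $k$ gives
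\[
\|\tilde Y\|\le CL\Lambda\,y\sqrt{\eps_l/\eps_i}.
\]
For $k\ge l$ the rotation leaves $P_l$ fixed, so $\|\tilde Y-\tilde Y^{(k)}\|\le2\|Y-Y^{(k)}\|$. Hence $\nu_l(\tilde Y)$ obeys the same bound, with a larger $C$. Multiplying by $\sqrt{N\eps_l}$ gives Eq.~(\ref{selfenergy}). Lemma~\ref{haar} was used at most $(L+1)^2$ times.
\end{proof}

\section{Renormalization Flow}
\label{flow}

Fix a real even function $\chi$, equal to one on $[-\frac12,\frac12]$ and to zero outside $[-1,1]$, whose Fourier transform is $O(e^{-c\sqrt{|t|}})$. A cutoff of Gevrey class two has this property. Put $\chi_l=\chi(\cL/\theta\eps_l)$, so that $\chi_l\chi_j=\chi_l$ for $j<l$. Finally set
\begin{equation}
\eta=\Lambda^{16}|U|,\qquad\text{so that}\qquad \delta=\Lambda^4\eta\le\tfrac12 .
\end{equation}
One step of the flow removes the frequencies above $\theta\eps_{j+1}$. Remainders written $O(\cdot)$ are in operator norm, on $\Omega$. The following lemma is proved in Appendix~\ref{appC}.

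\begin{lemma}\label{step}
(a) The maps $\chi_j$ and $\chi_{j+1}$ are bounded by $C$ in the seminorm $\|\cdot\|_j$.

(b) Let $W\in\fA_j$ be self-adjoint and spin invariant, with $\deg W\le L$ and $\|W\|_j\le\eta\eps_j$. There are spin invariant operators $A=-A^*$ and $T=T^*$ in $\fA_j$ such that
\begin{gather*}
e^A(H_0+W)e^{-A}=H_0+\chi_{j+1}W+T+O(\eta^2N^{-5}),\\
\deg A\le L^2,\quad \|A\|_j\le C\eta/\theta,\qquad \deg T\le L,\quad \|T\|_j\le C\eta^2\eps_j/\theta .
\end{gather*}
The frequencies of $T$ are at most $\theta\eps_{j+1}$. If those of $W$ are at most $\omega$, those of $A$ are at most $L\omega$.
\end{lemma}

\subsection{The effective interactions}

We start from $W_0=U\sum_x(n_{x\uparrow}-\frac12)(n_{x\downarrow}-\frac12)$, which differs from $UV$ by a combination of $1$ and $\hat N$. It is a single vertex with four legs, so $\|W_0\|_0\le\Lambda^{12}|U|$. Given $W_j$, take $A_j$ and $T_j$ from Lemma~\ref{step} and define
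\begin{equation}
Z_j=\chi_{j+1}W_j+T_j,\qquad W_{j+1}=\sE^\circ_{j+1}Z_j .
\label{recursion}
\end{equation}
Then $W_{j+1}\in\fA_{j+1}$ is self-adjoint and spin invariant, with degree at most $L$ and frequencies at most $\theta\eps_{j+1}$.

We check by induction that $\|W_l\|_l\le\eta\eps_l$ for all $l\le J$. For $l\ge1$ the recursion gives
\[
W_l=W_l'+\sum_{j=0}^{l-2}\chi_l\sE^\circ_lT_j+\sE^\circ_lT_{l-1},\qquad W'_l=\chi_l\sE_l^\circ W_0 .
\]
Lemmas~\ref{contract} and \ref{step} yield
\begin{equation}
\|W'_l\|_l\le C\Lambda^{15}|U|\eps_l\le\tfrac12\eta\eps_l,\qquad
\|W_l-W'_l\|_l\le CL\Lambda^3\theta^{-1}\eta^2\eps_l\le\tfrac12\Lambda^4\eta^2\eps_l .
\label{induction}
\end{equation}
Since $\Lambda^4\eta\le1$, the induction closes. Lemma~\ref{contract} is used at most $2L^2$ times, so the final event $\Omega$ has probability greater than $1-N^{-10}$. We work on it from now on.

\subsection{The terms left behind}

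Write
\[
Z_j=W_{j+1}+R_j+\zeta_j\hat N_{j+1}+\text{const},\qquad R_j=Z_j-\sE_{j+1}Z_j .
\]
By Lemmas~\ref{star}(a) and \ref{fine}(a), both $R_j$ and $\zeta_j\hat N_{j+1}$ have seminorm $\|\cdot\|_*$ at most $C\eta\eps_j$. Taking a commutator with a field in window $j+1$, Lemma~\ref{star}(b) gives $|\zeta_j|\le C\eta\eps_j$.

Put $\cU_j=e^{A_{J-1}}\cdots e^{A_j}$, $\cU_J=1$ and $\cU=\cU_0$. The unitary $\cU_{j+1}$ lies in $\fA_{j+1}$ and conserves charge, so it commutes with $\hat N_{j+1}$. Therefore
\begin{equation}
\cU(H_0+W_0)\cU^*=\text{const}+H_0+W_J+\sum_{j<J}\big(\zeta_j\hat N_{j+1}+\cU_{j+1}R_j\cU_{j+1}^*\big)+O(\eta^2N^{-4}).
\label{total}
\end{equation}
We bound the three kinds of terms in turn.

First, $W_J$ has no constant component, so $\|W_J\|\le M_J\eta\eps_J\le CL^6\eta/N$.

Second, $\hat N_{j+1}=\hat N-G_j+\text{const}$, where $G_j=\sum_{|e_i|>\eps_{j+1}}\sum_\sigma\sgn(e_i)\,b^*_{i\sigma}b_{i\sigma}$. Since $\pm G_j\le H_0/\eps_{j+1}$, we have $\pm\zeta_jG_j\le C\eta H_0$.

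Third, let $\hat R_j$ be obtained from $R_j$ by applying $\sum_{r\le L}\ad_{A_l}^r/r!$ successively for $l=j+1,\dots,J-1$. All degrees stay below $L+(J+1)L^3\le n_0$, so Lemma~\ref{star}(a) gives
\begin{equation}
\|\hat R_j-R_j\|_*\le\big(e^{CL\eta/\theta}-1\big)\|R_j\|_*\le CL^4\eta^2\eps_j .
\label{Rhat}
\end{equation}
When $A=-A^*$, the Taylor remainder of $e^AXe^{-A}$ is bounded in operator norm by the first omitted term. With Lemma~\ref{star}(b) this gives $\cU_{j+1}R_j\cU^*_{j+1}=\hat R_j+O(\eta^2N^{-4})$.

Each $A_l$ with $l>j$ is an even element of $\fA_{j+1}$, so $\sE_{j+1}\hat R_j=0$. The frequencies of $A_l$ are at most $L\theta\eps_l$. Those of $\hat R_j$ are thus at most
\[
\theta\eps_{j+1}+\sum_{l>j}L^2\theta\eps_l\le\eps_j/4 .
\]
Lemma~\ref{star}(c) now gives $\pm\hat R_j\le Cn_0\eta H_0$.

We have obtained the form (\ref{mainbound}) with
\[
R=W_J+\sum_{j<J}(\hat R_j-\zeta_jG_j)+O(\eta^2N^{-3}),\qquad
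\pm R\le CL^6\eta\,(H_0+N^{-1})\le\delta\,(H_0+N^{-1}).
\]
For a normalized field $c$ one has $\|e^Ace^{-A}-c\|\le\|[A,c]\|\le\|A\|_*$. Hence $\|\cU c\,\cU^*-c\|\le CL\eta/\theta\le\delta$.

\subsection{The first order}

Run the recursion (\ref{recursion}) with all $T_j=0$, and mark the resulting quantities by a prime. This agrees with the notation $W'_l$ above. Put $R'=W'_J+\sum_j(R'_j-\zeta'_jG_j)$.

By Eq.~(\ref{induction}) and Lemma~\ref{step}, $\|Z_j-Z_j'\|_j\le C\Lambda^4\eta^2\eps_j$. The difference $\hat R_j-R_j'$ satisfies the hypotheses of Lemma~\ref{star}(c). Repeating the three bounds for the differences, and using Eq.~(\ref{Rhat}), we find
\[
\pm(R-R')\le CL^6\Lambda^4\eta^2(H_0+N^{-1})\le\delta^2(H_0+N^{-1}).
\]
Up to a combination of $1$ and $\hat N$,
\[
R'=W_J'+\sum_{j<J}(Z'_j-W'_{j+1})=W_0-\sum_{j<J}(1-\chi_{j+1})W'_j .
\]
The last sum lies in the range of $\cL$, because $1-\chi$ vanishes at the origin. This proves Eq.~(\ref{firstorder}) and completes the proof of Theorem~\ref{main}.

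\section{Discussion of the Method}
\label{discussion}

The oscillating term in Eq.~(\ref{sine}) is invisible in any finite order of the disorder averaged perturbation theory. This is why Ref.~\cite{KM} needs additional saddle points. In our argument all such information stays in $H_0$, because the eigenvalues are not averaged over until the interaction has been removed. They enter the proof only through Eq.~(\ref{dos}). Theorem~\ref{main} therefore applies equally to other unitary or orthogonal invariant ensembles, whenever their spectrum satisfies that condition.

The reduction in Sec.~\ref{power} has a simple meaning. Deleting the identity part of a line collapses two sites into one. The deterministic part of the self-energy arises in this way, in keeping with the locality of the self-energy in dynamical mean-field theory \cite{DMFT}. The sample-specific part is smaller by $(N\eps_j)^{-1/2}$. Its matrix elements still matter on the scale of the level spacing, which is why Lemma~\ref{contract} is needed.

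Logarithms enter in two ways. Most come from the numbers of legs and contractions, and from the probability estimates. One has a physical origin: Eq.~(\ref{scaling}) allows quartic terms to be marginal, so their second order corrections can accumulate over about $\ln N$ shells. For $\beta=1$ and $U<0$ this is the Cooper instability \cite{KAA}. We therefore expect the theorem to fail in that case when $|U|\ln N$ is large, although we have not proved this.

\section{Conclusion and Perspectives}
\label{conclusion}

For Gaussian hopping and polylogarithmically weak coupling, the bulk addition energies of the Hubbard model have Wigner--Dyson statistics. The two-level correlation function computed with replicas in Ref.~\cite{KM}, including its oscillating part, thus holds for this interacting system.

Several problems remain. The first is a fixed small $U$ as $N\to\infty$, for $\beta=2$ or for repulsion. One then expects a renormalized level spacing and exchange couplings comparable to it. The factor $n^{n/2}$ in Lemma~\ref{tree} and our term-by-term count of contractions both stand in the way. The second is the statistics of highly excited many-body levels, whose spacing is far below the accuracy of Eq.~(\ref{mainbound}). The third is a diffusive sample of finite dimension, which is the setting of Ref.~\cite{Fink}. The estimates of Sec.~\ref{diagrams} hold there unchanged, but Sec.~\ref{power} would need a substitute for the invariance of the eigenvectors.

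\appendix

\section{}
\label{appA}

We prove Lemma~\ref{tree}. Scalar sums over graphs of matrices were bounded in terms of operator norms by Mingo and Speicher \cite{MS}. Here the legs are operators, and their anticommutation is essential.

Suppressing spins, write $D=\sum_yT(y_1,\dots,y_n)\wick{c^\#_{y_1}\cdots c^\#_{y_n}}$, where $c^\#$ stands for $c$ or $c^*$. Let $\mathcal M$ be the $N\times N$ block matrix with operator entries
\[
\mathcal M_{y_1y_2}=\sum_{y_3,\dots,y_n}T(y)\,\wick{c^\#_{y_3}\cdots c^\#_{y_n}}\ .
\]
We claim that, for either ordering and any numbering of the legs,
\begin{equation}
\Big\|\sum_yT(y)\,v(y_1)\,\wick{c^\#_{y_2}\cdots c^\#_{y_n}}\Big\|\le|D|\,\|v\|,\qquad \|\mathcal M\|\le|D| .
\label{roots}
\end{equation}
The proof has three steps. We use repeatedly that a partial expectation does not increase the norm of an operator or of a block matrix.

(i) We give each remaining leg its own fermions, by the rotation of copies familiar from second quantization \cite{CL}. Let $k=n-1$ or $n-2$ be the number of these legs; if $k=0$ there is nothing to do. Take $k$ anticommuting copies $c^{[1]}=c,c^{[2]},\dots,c^{[k]}$ of the system, and a real orthogonal matrix $O$ with $O_{a1}=k^{-1/2}$ for all $a$. The fields $\tilde c^{[a]}=\sum_sO_{as}c^{[s]}$ again form $k$ independent copies.

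Average the copies $2,\dots,k$ of $c$ in the state that defines the ordering, namely the trace or the Fermi sea. For $a\ne a'$ we have $\sum_{s\ge2}O_{as}O_{a's}=-1/k$. By Wick's theorem the average of $\tilde c^{[1]\#}_{z_1}\cdots\tilde c^{[k]\#}_{z_k}$ is therefore $k^{-k/2}\wick{c^\#_{z_1}\cdots c^\#_{z_k}}$. At the price of a factor $n^{n/2}$, we may thus replace the ordered product by a product of independent fields.

(ii) Call $(\gamma_x)_{x\le N}$ a Majorana family if $\gamma_x^*=\gamma_x$ and $\{\gamma_x,\gamma_y\}=2\delta_{xy}$. Each field has the form $(\gamma\pm i\gamma')/2$, so we may replace the fields by Majorana families at no cost.

A real matrix of norm at most one is a convex combination of orthogonal matrices. Splitting into real and imaginary parts, we may take every $X$ to be real orthogonal, at the price $2\|X\|$ each. For the first bound in Eq.~(\ref{roots}) we instead absorb the matrix of the first leg into $v$, and split $v$ into real and imaginary parts.

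Choose a spanning tree. For each line outside it, introduce two new families and write
\[
X(x,x')=\Big\langle i\sum_yX(x,y)\gamma_y\,\gamma'_{x'}\Big\rangle ,
\]
in the state where $i\gamma_y\gamma_y'=1$ for all $y$. It is enough to bound the operator before this expectation is taken. We are left with a tree with orthogonal lines and even degrees. Its free ends, apart from the one or two distinguished legs, carry mutually anticommuting Majorana families. Reordering these changes only an overall sign.

(iii) Two operations produce new Majorana families. One is a real orthogonal rotation. The other is the sitewise product $\gamma^1_x\cdots\gamma^s_x$ of an odd number of mutually anticommuting families, multiplied by a fixed phase.

Root the tree at the first leg. Since the degrees are even, every vertex has an odd number of branches leading away from the root. Summing over the sites from the leaves inward, each branch therefore yields a Majorana family, up to a phase. Disjoint branches yield anticommuting families, since they are odd polynomials in disjoint sets of generators. At the root we obtain $\sum_xv(x)\gamma_x$, whose norm is $\|v\|$ for real $v$. This proves the first bound.

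For the second, consider the path joining the first two legs. Each branch hanging from it yields a Majorana family. Up to a phase, $\mathcal M$ is then a product of orthogonal matrices and of block diagonal matrices whose blocks are products of Majorana operators. All these factors are unitary, which proves Eq.~(\ref{roots}).

For part (a) of the lemma, expand the first leg in the $M_j$ eigenvectors of the window, and use $\wick{\psi\Psi}=\frac12[\psi,\wick{\Psi}]$ for $\Psi$ of odd degree. For (b), the commutator is a sum of at most $n$ terms of the first form in Eq.~(\ref{roots}). For (c), take the two given legs as the first two. Then $D=\pm\sum b^*_{i\sigma}\mathcal M'_{ii'}b_{i'\sigma'}$, summed over $|e_i|,|e_{i'}|>\eps$, where $\mathcal M'$ is a submatrix of $\mathcal M$ after a unitary change of bases. The Cauchy--Schwarz inequality and $\sum_{|e_i|>\eps}b^*_{i\sigma}b_{i\sigma}\le H_0/\eps$ finish the proof.

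\section{}
\label{appB}

We first prove Lemma~\ref{haar}. The bound is trivial if $m\ge cM$. Otherwise take $P$ to project on the range of an $M\times m$ standard Gaussian matrix $g$. With $Y_0=Y-M^{-1}\Tr Y$ we have $\|PY_0P\|\le\|g^*Y_0g\|/s_{\min}(g)^2$. The smallest singular value satisfies $s_{\min}(g)^2\ge cM$, except with probability $2e^{-cM}$ (Ref.~\cite{Ver}, Theorem 4.6.1).

For unit vectors $v,w\in\mathbb C^m$, the quadratic form $\langle gv,Y_0gw\rangle$ has mean zero. By the Hanson--Wright inequality (Ref.~\cite{Ver}, Theorem 6.2.1), its modulus is at most $C(t\|Y\|+\sqrt t\,\|Y\|_{\rm HS})$, except with probability $Ce^{-t}$. We take $t=2Lm$ and a union bound over $v,w$ in a $\frac14$-net of size $9^{2m}$. This proves the lemma.

We now prove Lemma~\ref{lines}. Write $r=r_j(h)$. This matrix is unchanged by the rotations with $l\ge j$, and
\begin{equation}
r^{-s}\le2\sum_{i\le j}(\eps_j/\eps_i)^sP_i\qquad(s=\tfrac12,1).
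\label{dyadic}
\end{equation}
Also, for $l\ge j$,
\begin{equation}
f(h)-f(h^{(l)})=f_l(h)-f_l(h^{(l)}),\qquad f_l=(f-f(0))\,\mathbf 1_{[-\eps_l,\eps_l]} .
\label{flat}
\end{equation}

(a) By Eq.~(\ref{flat}), $\nu_j(f(h))\le[f(h)]_j$. The first two inequalities then follow from the Leibniz rule, the submultiplicativity of $\nu_j$, and the bounds $r\ge1$ and $N\eps_j\ge1$. Equations (\ref{dyadic}) and (\ref{dos}) give $N^{-1}\Tr r^{-1}\le CL\eps_j$, which proves the third. They also give $N^{-1}\Tr r^{-1/2}\le C\eps_j^{1/2}$, which proves the fourth, because $[1]_j=\eps_j^{-1/2}$.

(b) This follows from $r_{j+1}\le2r_j$, from $r_{j+1}=1$ on window $j+1$, and from $\eps_{j+1}=\eps_j/2$. In the random part, the prefactor $\sqrt{N\eps_j}$ decreases by $\sqrt2$, and each side not multiplied by $P_{j+1}$ costs at most $\sqrt2$.

(c) These are bounds of paving type \cite{BT}. By Eqs.~(\ref{good}) and (\ref{dos}), $\|Q_IP_iQ_I\|\le CL\eps_i$ for $i\le j$. With Eq.~(\ref{dyadic}) this gives $\|Q_Ir^{-1/2}\|^2\le CL^2\eps_j$. Since $\|r^{1/2}X\|$ and $\|Xr^{1/2}\|$ are at most $[X]_j$, the one-sided bounds follow. Using the estimate on both sides of $Y$ shows that $\|Q_IYQ_{I'}\|$ and $\nu_j(Y(x,y))$ are at most $CL^2\sqrt{\eps_j/N}\,[X]_j$. This suffices for the random part, as $1/N\le\eps_j$.

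For the deterministic part, consider one of the at most $2L+1$ intervals on which $f$ is $C^1$, and let $\bar r$ be the maximum of $r_j$ on it. There $f$ is a superposition of indicators of subintervals, with total coefficient at most $C\Lambda\bar r^{-1/2}[X]_j$. Each subinterval contains at most $CN\eps_j\bar r$ eigenvalues. For $|I|,|I'|\le2N\eps$ and $\eps\le\eps_j$, Eq.~(\ref{good}) therefore gives
\[
\|Q_I(f(h)-\langle X\rangle)Q_{I'}\|\le CL^2\Lambda\sqrt{\eps\,\eps_j}\,[X]_j ,
\]
and the same holds for each $h^{(l)}$. We take $\eps=\eps_j$ for blocks and $\eps=1/N$ for entries. For $f_l$ the total coefficient is at most $C\Lambda(\eps_l/\eps_j)[X]_j$. By Eq.~(\ref{flat}), in which the traces cancel, the entries of $f(h)-f(h^{(l)})$ gain the factor $\eps_l/\eps_j$ required by $\nu_j$. Since $CL^2\le\Lambda$, the lemma follows.

\section{}
\label{appC}

We prove Lemma~\ref{step}. As in quasi-adiabatic continuation \cite{HW}, we write the filters as integrals over time.

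Let $m(\omega)$ be either $\chi(\omega)$ or $(1-\chi(\omega))/\omega$. Then $m(\omega)=\int\hat m(t)e^{it\omega}dt$ with $|\hat m(t)|\le Ce^{-c\sqrt{|t|}}$. Indeed, in the second case $\hat m(t)=-i\sgn(t)\int_{|t|}^\infty\hat\chi$.

Let $\lambda\ge\theta\eps_j/2$. The map $e^{it\cL/\lambda}$ multiplies each leg by $e^{\pm ith/\lambda}P_j$, a matrix with $[\,\cdot\,]_j\le1+2|t|/\theta\Lambda$. Since $1+y\le e^{\sqrt y}$, the weight of a diagram grows by a factor of at most
\[
\big(1+2|t|/\theta\Lambda\big)^{n_0}\le\exp\big(\sqrt{2|t|}/L\big).
\]
Integrating over $t$ gives
\begin{equation}
\|m(\cL/\lambda)W\|_j\le C\|W\|_j .
\label{filter}
\end{equation}
The spectrum of $\cL$ is finite and deterministic. By Carath\'eodory's theorem the integral can therefore be replaced by a finite deterministic sum with the same bound, as the definition of $\|\cdot\|_j$ requires. This proves (a).

For (b) we seek $A=\sum_{k=1}^LA_k$ and use the expansion
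\begin{equation}
e^A(H_0+W)e^{-A}=H_0+W-\cL A+\sum_{r\ge1}\ad_A^r\Big(\frac W{r!}-\frac{\cL A}{(r+1)!}\Big).
\label{lie}
\end{equation}
Assign order one to $W$ and order $k$ to $A_k$. Let $F_1=W$, and for $2\le k\le L$ let $F_k$ be the part of order $k$ of the last sum. It involves only $A_1,\dots,A_{k-1}$. Define
\[
A_k=\cL^{-1}(1-\chi_{j+1})F_k .
\]
The part of order $k\le L$ in Eq.~(\ref{lie}) is then $\chi_{j+1}F_k$. By induction, $F_k$ is self-adjoint and $A_k$ is anti-self-adjoint. Both are spin invariant elements of $\fA_j$, with degree at most $kL$ and frequencies at most $k\omega$.

Put $\phi_k=\|F_k\|_j/\theta\eps_j$. By Eq.~(\ref{filter}), $\|A_k\|_j\le C_1\phi_k$ and $\|\cL A_k\|_j\le C_1\theta\eps_j\phi_k$ for a constant $C_1$. The terms of Eq.~(\ref{lie}) with $r\le L+1$ have degree at most $(L+2)L^2\le n_0$, so Lemma~\ref{fine}(b) applies to them. By induction on $k$, the seminorms of those of order $k$ add up to at most $\theta\eps_j\Phi_k(\eta/\theta)^k$, where $\Phi(z)=\sum_{k\ge1}\Phi_kz^k$ solves
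\[
\Phi=z+(1+C_1)\,\Phi\,(e^{C_1\Phi}-1).
\]
The solution is analytic near zero, so $\Phi_k\le C^k$. This gives the bound on $A$, and
\[
\Big\|\sum_{k=2}^L\chi_{j+1}F_k\Big\|_j\le C\eta^2\eps_j/\theta .
\]
Let $T$ be the part of this sum of degree at most $L$.

Three errors remain. The part of degree above $L$ has norm at most $2^{-L}N\,C\eta^2/\theta$, by Lemma~\ref{star}(b). The terms of Eq.~(\ref{lie}) with $r\le L$ and order above $L$ are commutators, so the same lemma bounds their sum by $N(C\eta/\theta)^{L+1}$. Finally, since $e^{tA}$ is unitary, Taylor's formula bounds the tail $r>L$ by the norms of its two terms with $r=L+1$, which obey the same estimate. All three errors are $O(\eta^2N^{-5})$.

\end{document}
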